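# Optimal Traffic Sizes for Measuring Fairness in Recommendation Systems with Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system observes preferences only for the items it shows. Measuring Ranking-based Equal Opportunity (REO) therefore needs random traffic in addition to the default logs. Dong, Jin, Hu and Liu gave a sufficient size of order $K^2\epsilon^{-2}\log(K/\delta)$ for both datasets, for $K$ groups, error $\epsilon$ and failure probability $\delta$, suppressing the dependence on the group proportions. We determine up to universal constants which pairs of traffic sizes suffice, jointly in $K$, $\epsilon$, $\delta$, the smallest group proportions and the largest relative utility. For the fairness penalty, the optimal sizes improve the earlier worst-case bound by a factor of at least $K$. For balanced groups and fixed accuracy, $n$ random rows and $m\le K$ default rows suffice exactly when $m\gtrsim\sqrt K$ and $n\gtrsim K/\log(2+m^2/K)$. Default traffic can thus replace part of the random traffic, and the penalty can be measured when most groups appear in neither dataset. For the relative group utilities, we find the sharp rate and prove that the plug-in estimator attains it.

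## 1 Introduction

Content platforms want relevant items from different groups of creators to have similar chances of being recommended. *Ranking-based Equal Opportunity (REO)* [16] formalizes this goal. It depends on user preferences, which are unobserved for items that were never shown.

Dong et al. [6] proved that REO cannot be identified from the default logs, and proposed adding *random traffic*, in which items are shown uniformly at random. Their main theorem states that $O(K^2\epsilon^{-2}\log(K/\delta))$ rows of each traffic suffice to estimate the fairness penalty and all relative group utilities. The bound treats the group proportions as constants, although the smallest is at most $1/K$. Its proof uses normal approximations, and it comes without a lower bound.

Our work asks how much traffic is actually required. Random traffic costs the platform relevance, while default traffic is logged anyway, so we treat the two sizes separately. The question matters most when $K$ is large, as with intersections of attributes.

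Our results connect **fairness measurement with many groups** [4, 6, 10, 11] with **functional estimation on large alphabets** [3, 7, 13, 15]. Appendix A discusses these works and the ideas we take from them.

We make three contributions. First, we prove lower bounds for all estimators of the REO metrics, including one that couples the two traffic sizes. Second, we construct an estimator of the fairness penalty that matches these bounds in every parameter. Third, we give a finite-sample analysis of the plug-in estimator of [6] and show that it is optimal for the relative group utilities.

## 2 Ranking-based Equal Opportunity and the Traffic Model

A user-item pair has a **recommendation decision** $R\in\{0,1\}$, a **preference label** $Y\in\{0,1\}$ and a **sensitive attribute** $S\in\{s_1,\dots,s_K\}$, where $K\ge2$. Put
$$p_k=\mathbb P(Y=1,S=s_k),\qquad q_k=\mathbb P(Y=1,S=s_k\mid R=1).$$
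By Bayes' rule, the group utility $U_k=\mathbb P(R=1\mid Y=1,S=s_k)$ is proportional to $u_k=q_k/p_k$.

For $v\in\mathbb R^K$, write $\langle v\rangle=K^{-1}\sum_kv_k$ and $\|v\|=\langle v^2\rangle^{1/2}$. Operations on vectors are entrywise. With $r=u/\langle u\rangle$, the *relative group utilities* and the *fairness penalty* are
$$\Delta U_k=r_k-1,\qquad \Delta=\Delta_{\rm REO}=\frac{\mathrm{std}(U_1,\dots,U_K)}{\mathrm{mean}(U_1,\dots,U_K)}=\|r-1\|.$$

As in [6], the random traffic consists of $n$ independent draws of $(Y,S)$. The default traffic consists of $m$ further independent draws from the law of $(Y,S)$ given $R=1$. For $0<a,b\le1/K$ and $2\le B\le K$, we consider the class
$$\mathcal C=\{(p,q):\ p_k\ge a,\ q_k\ge b,\ r_k\le B\text{ for all }k\}.$$
Since $r_k\le K$ always holds, $B=K$ gives the setting of [6]. An estimator is *$(\epsilon,\delta)$-accurate* if, throughout $\mathcal C$, its error is at most $\epsilon$ with probability at least $1-\delta$. For the relative utilities, the error is the maximum over groups.

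We assume $0<\epsilon\le1/2$ and $0<\delta\le1/3$, and set
$$\lambda=na,\quad \mu=mb,\quad L=\log\frac1\delta,\quad \kappa=\frac KL,\quad \ell=\log\frac B\epsilon,\quad A=\min\Big\{B,\frac1{Ka}\Big\}.$$
Thus $\lambda$ and $\mu$ bound from below the expected number of positive rows of a group in each traffic. On $\mathcal C$,
$$1+\Delta^2=\|r\|^2\le B,\qquad r_k/q_k\le A/b. \tag{1}$$
For the second inequality, $r_k/q_k\le B/b$ is immediate. Also $\langle u\rangle\ge b\langle1/p\rangle\ge bK$, so $r_k/q_k=1/(p_k\langle u\rangle)\le1/(Kab)$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants, except where a parameter is declared fixed.

## 3 Sample Complexity of REO Related Metrics

In this part, we state the optimal traffic sizes and explain where they come from. The formal statements and proofs are in Appendices C to E.

### 3.1 Fairness Penalty

An example suggests why the two sizes interact.

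**Example 3.1.** Let $K$ be even and let all $p_k$ be equal. In one system, every $q_k$ equals $2b$. In another, a random half of the $q_k$ equal $b$ and the rest equal $3b$. The penalties are $0$ and $1/2$. A single default row has the same distribution in both systems, so the evidence lies in groups that occur repeatedly. For $\mu\le1$ there are about $K\mu^2$ such groups.

When the $p_k$ vary, the random traffic must be used to correct for them on these groups. Having more such groups allows a noisier correction, and hence less random traffic. Accordingly, let $\Gamma=\kappa\min\{1,\mu\}^2$ and define
$$\mu^*=\frac1{\epsilon^2\sqrt\kappa}+\frac{AB}{\epsilon^2\kappa}+\frac A{\epsilon\sqrt\kappa},\qquad
\lambda^*(\mu)=\frac1{\epsilon^2\sqrt\kappa}+\frac{B^2}{\epsilon^2\kappa}+\frac{\ell^2}{\ell+\log(1+\Gamma)}. \tag{2}$$

**Theorem 3.2 (informal).** *Up to universal constants, an $(\epsilon,\delta)$-accurate estimator of $\Delta_{\rm REO}$ exists if and only if*
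$$\mu\gtrsim\mu^*\quad\text{and}\quad\lambda\gtrsim\lambda^*(\mu).$$

Sufficiency (Theorem D.1) holds for all parameters. Necessity (Theorem C.5) holds when $\epsilon$ is below a universal constant and $a,b\le1/(15K)$. Some slack of this kind is needed, since $a=1/K$ determines $p$ without any data.

Our estimator multiplies two independent, nearly unbiased estimates of each group's deviation from the mean utility. When $\Gamma$ is large, it removes the bias with a Chebyshev polynomial, adapting the support size estimator of Wu and Yang [15]. Otherwise it clips the empirical ratios and corrects the clipping bias with a trimmed mean. Clipping and trimming give the optimal dependence on $\delta$.

### 3.2 Relative Group Utilities

Estimating every $\Delta U_k$ costs more, because errors no longer average over groups.

**Theorem 3.3 (informal).** *Up to universal constants, an $(\epsilon,\delta)$-accurate estimator of $(\Delta U_1,\dots,\Delta U_K)$ exists if and only if*
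$$\lambda\gtrsim\frac{B^2}{\epsilon^2}\log\frac K{B\delta}\quad\text{and}\quad\mu\gtrsim\frac{AB}{\epsilon^2}\log\frac K{B\delta}. \tag{3}$$
*The plug-in estimator attains these sizes.*

The formal versions are Theorems C.6 and D.2, with the same ranges as above. Since $|\,\|\hat r-1\|-\Delta|\le\max_k|\hat r_k-r_k|$, condition (3) is also optimal for the joint guarantee in the main theorem of [6].

## 4 Traffic Sizes in Typical Regimes

The appendix of [6] contains a finer bound than its main theorem, and we compare against that one. For the penalty, it asks for $n\gtrsim\epsilon^{-2}L\max_kr_k^2/p_k$ and $m\gtrsim\epsilon^{-2}L\max_kr_k^2/q_k$. For the relative utilities, $L$ becomes $\log(K/\delta)$.

The table lists orders of magnitude for the penalty, obtained from (1) and (2). *Balanced* means $B=O(1)$ and $a,b\asymp1/K$.

| Regime | Sufficient by [6] | Necessary and sufficient |
|---|---|---|
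| $B=K$ | $n:\dfrac{K^2L}{a\epsilon^2}$, $\ m:\dfrac{AKL}{b\epsilon^2}$ | $n:\dfrac{KL}{a\epsilon^2}$, $\ m:\dfrac{AL}{b\epsilon^2}$ |
| Balanced, $\epsilon\le K^{-1/3}$ | $n,m:\dfrac{KL}{\epsilon^2}$ | $n,m:\dfrac{\sqrt{KL}+L}{\epsilon^2}$ |
| Balanced, $\epsilon,\delta$ fixed | $n,m:K$ | $m:\sqrt K$, $\ n:\dfrac K{\log(2+\min\{m,K\}^2/K)}$ |

In the last regime, raising $m$ from $\sqrt K$ to $K^{1/2+\gamma}$, for any fixed $\gamma>0$, lowers the required random traffic from $K$ to $K/\log K$. No amount of default traffic lowers it further.

For the relative utilities the gain over [6] is smaller. We replace $\log(K/\delta)$ by $\log(K/(B\delta))$, remove the normal approximation, and prove optimality.

## 5 Conclusion

We characterized the traffic sizes needed to measure REO with missing labels. The fairness penalty can be much cheaper than the individual utilities, and its two sizes obey a sharp tradeoff. Our constants are not optimized, and our penalty estimator takes $b$ and $B$ as inputs. Adapting to these parameters and evaluating the method on production logs are left for future work.

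## Appendix A Related Works

**Fairness Measurement with Many Groups.** The model and the plug-in estimator are due to Dong et al. [6], whose bounds are the best we know of for this problem. Lum et al. [10] showed that plug-in summaries of disparity are biased upward, and corrected the between-group variance in a binomial model with given group sizes. Cherian and Candès [4] developed simultaneous inference over subgroups. Monteiro Paes et al. [11] showed that a conditional value-at-risk criterion can be tested with a sample sublinear in the number of groups. In [4, 10, 11], each observation reveals an outcome for its group. Here each utility is a ratio of two unknown probabilities, learned from separate samples.

**Functional Estimation on Large Alphabets.** Sample sizes of order $K/\log K$ were established for entropy and support size by Valiant and Valiant [13]. Wu and Yang [15] obtained the rate $(K/\log K)\log^2(1/\epsilon)$ for support size. Lemmas C.4 and E.2 adapt their constructions to negative powers, and the duality between moment matching and approximation goes back at least to [8].

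The closest two-sample results concern divergences under a bounded likelihood ratio [3, 7]. Han et al. [7] treat the $\chi^2$-divergence, which is the variance of $u$ weighted by $p$. Their rate is a sum of terms that each involve one sample size. REO weights all groups equally and is not an $f$-divergence, and its two sample sizes are coupled.

**Distribution Testing and Robust Means.** Our paired perturbations are Paninski's [12]. The expression $(\sqrt{KL}+L)/\epsilon^2$ is the high-confidence rate of identity testing [5]. Tradeoffs between two sample sizes are known in closeness testing [1]. Trimming to obtain sub-Gaussian deviations from second moments is an established idea; see [9].

## Appendix B Notation Table

| Notation | Meaning |
|---|---|
| $n,\ m$ | Sizes of the random and default traffic |
| $a,\ b,\ B$ | Lower bounds on $p_k$ and $q_k$, upper bound on $r_k$ |
| $\lambda,\ \mu,\ A$ | $na$, $\ mb$, $\ \min\{B,1/(Ka)\}$ |
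| $L,\ \kappa,\ \ell,\ \Gamma$ | $\log(1/\delta)$, $\ K/L$, $\ \log(B/\epsilon)$, $\ \kappa\min\{1,\mu\}^2$ |
| $\langle v\rangle,\ \lVert v\rVert$ | Mean and root mean square over groups |
| $N_k,\ M_k$ | Poisson counts of positive random and default rows |
| $T_D$ | Chebyshev polynomial of the first kind of degree $D$ |

We use one observation repeatedly. Since $L,\ell\ge1$, multiplying $\epsilon$, $\delta$ or $\mu$ by a constant changes the thresholds in (2) and (3) by at most a constant factor. We refer to this as *rescaling*.

## Appendix C Lower Bounds on Traffic Sizes

Throughout this section, $a,b\le1/(15K)$ and $\epsilon\le\epsilon_0$ for a small universal $\epsilon_0$. In particular, $\ell$ exceeds any prescribed constant. We may assume $\delta\le2^{-8}$, by taking coordinatewise medians of a constant number of independent runs and rescaling.

Put $\lambda'=\max\{\lambda,1/\kappa\}$ and $\mu'=\max\{\mu,1/\kappa\}$.

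**Definition C.1 (Admissible profile).** A *profile* is a pair $z,w\in[1,\infty)^K$. Its REO metrics are those of $u=w/z$. It is *admissible* if
$$\langle z\rangle\le\frac1{3Ka},\qquad\langle w\rangle\le\frac1{3Kb},\qquad\max_ku_k\le B\langle u\rangle.$$
The first two bounds are at least $5$. The *Poisson experiment* of a profile consists of independent counts $N_k\sim\mathrm{Poi}(3\lambda'z_k)$ and $M_k\sim\mathrm{Poi}(3\mu'w_k)$.

**Lemma C.2.** *An $(\epsilon,\delta)$-accurate estimator yields an estimator in the Poisson experiment whose error exceeds $\epsilon$ with probability at most $3\delta$ on every admissible profile.*

*Proof.* Create $N_k$ positive rows of group $k$. Add $N_0\sim\mathrm{Poi}(2\lambda'/a)$ negative rows with independent uniform groups, and shuffle. Given their total number, the rows are i.i.d. with
$$p_k=\frac{3z_k}{2/a+3\sum_jz_j}\ge a.$$
The mean of $N_0$ is at least $\max\{2n,30L\}$. Hence fewer than $n$ rows are produced with probability at most $e^{-30L/8}\le\delta$.

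Build the default traffic in the same way from the $M_k$. Then $q/p$ is proportional to $u$, so $(p,q)\in\mathcal C$ has the metrics of the profile. All cells have positive probability, so a small enough $\mathbb P(R=1)$ realizes the two laws in one system. Apply the given estimator to the first $n$ and $m$ rows. ∎

Let $\mathrm{Bh}(P,Q)=-\log\sum_x\sqrt{P(x)Q(x)}$. We use its standard properties. It is additive over products, and it is at most both $\frac12\log(1+\chi^2)$ and $-\log(1-\mathrm{TV})$. The two error probabilities of any test sum to at least $\frac12e^{-2\mathrm{Bh}}$. Finally, $\mathrm{Bh}(\mathrm{Poi}(x),\mathrm{Poi}(x'))=\frac12(\sqrt x-\sqrt{x'})^2$.

**Lemma C.3.** *Suppose $\Delta$ has an $(\epsilon,\delta)$-accurate estimator. Consider two priors on profiles and a number $\Delta_0$. Assume that with probability at least $1-\delta$ the first gives an admissible profile with $\Delta\le\Delta_0$, and likewise the second with $\Delta>\Delta_0+2\epsilon$. Then the two laws of the counts satisfy $\mathrm{Bh}\ge L/4$.*

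*Proof.* Comparing the estimate of Lemma C.2 with $\Delta_0+\epsilon$ gives a test whose errors are each at most $4\delta$. So $e^{-2\mathrm{Bh}}\le16\delta\le\sqrt\delta$. ∎

To *$\gamma$-perturb* a pair of equal coordinates is to multiply them by $1+\gamma$ and $1-\gamma$ in a uniformly random order. Different pairs are perturbed independently. If the two counts originally have mean $x$, the perturbed and original laws satisfy
$$1+\chi^2=\cosh(2x\gamma^2),\qquad\text{hence}\qquad\mathrm{Bh}\le x^2\gamma^4. \tag{4}$$
This holds because the likelihood ratios of $\mathrm{Poi}(x_1)$ and $\mathrm{Poi}(x_2)$ have inner product $e^{(x_1-x)(x_2-x)/x}$ under $\mathrm{Poi}(x)$.

The next lemma supplies the priors for the tradeoff. The bound on their means keeps the profiles admissible.

**Lemma C.4.** *For integers $D\ge1$ and $d\ge2$, there are probability measures $\pi_0,\pi_1$ on $[1,d^2]$ with means at most $2$, equal moments up to order $D$, and*
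$$\int z^{-2}\,\mathrm d(\pi_1-\pi_0)\ge e^{-9-3D/d}.$$

*Proof.* Give $C[1,d^2]$ the norm $\sup_z|f(z)|/z$. Let $P$ be a polynomial of degree at most $D$, at distance $\eta$ from $z^{-2}$. The polynomial
$$F(z)=\frac{1-T_d(1-2z/d^2)}{2z}$$
has degree $d-1$. It satisfies $F(0)=T_d'(1)/d^2=1$, and $0\le F(z)\le1/z$ on $[1,d^2]$. Therefore $Q=(1-z^2P)F^3$ has degree at most $D+3d$, with $Q(0)=1$ and $|Q|\le\eta$ on $[1,d^2]$.

A polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $|T_j|$ at real points outside that interval. Hence
$$1\le\eta\,T_{D+3d}\Big(\frac{d^2+1}{d^2-1}\Big)\le\eta\Big(\frac{d+1}{d-1}\Big)^{D+3d}\le\eta\,e^{9+3D/d}.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ that annihilates polynomials of degree at most $D$, with $\int z\,\mathrm d|\nu|=1$ and $\int z^{-2}\mathrm d\nu\ge e^{-9-3D/d}$. Its positive and negative parts have the same mass, at most $1/2$. Adding equal atoms at $1$ to them gives $\pi_1$ and $\pi_0$. ∎

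**Theorem C.5 (formal version of Theorem 3.2, necessity).** *There are universal $c,\epsilon_0>0$ with the following property. If $a,b\le1/(15K)$, $\epsilon\le\epsilon_0$, and $\Delta_{\rm REO}$ has an $(\epsilon,\delta)$-accurate estimator, possibly randomized, then $\mu\ge c\mu^*$ and $\lambda\ge c\lambda^*(\mu)$.*

*Proof.* We treat the terms of (2) in turn.

**Step 1: the first terms.** The profile $z=w\equiv2$ has $\Delta=0$. Now $\gamma$-perturb $\lfloor K/2\rfloor$ disjoint pairs of coordinates of $z$, with $\gamma\le1/3$. Then $\max u/\min u\le2$, so the profile is admissible. Within each pair the ratios differ by at least $2\gamma$, and $\langle u\rangle\le3/2$. Thus $\Delta\gtrsim\gamma$.

Take $\gamma$ to be a large constant times $\epsilon$. Lemma C.3 and (4) give $K\lambda'^2\epsilon^4\gtrsim L$. Perturbing $w$ instead gives the same for $\mu'$. So $\lambda',\mu'\gtrsim1/(\epsilon^2\sqrt\kappa)$.

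**Step 2: the second terms.** Call the first $s=\lfloor K/B\rfloor$ groups *favored*. Put $f=s/K\in[1/(2B),1/B]$ and $A_0=\max\{1,A/3\}\le B/2$. Consider profiles with
$$(z_k,w_k)=(A_0,1)\ \text{ for }k>s,\qquad w_k=Bv_k/A_0\ \text{ for }k\le s, \tag{5}$$
where $v_k\le1\le z_k$ and $v_k/z_k\ge1/2$ for $k\le s$.

All entries are at least $1$, and $\langle z\rangle\le\max\{A_0,2\}$ and $\langle w\rangle\le2$. After multiplication by $A_0$, the ratios equal $Bv_k/z_k\in[B/2,B]$ on favored groups and $1$ elsewhere. Their mean lies in $[1,2]$. These profiles are therefore admissible.

If all favored ratios equal $\zeta\in[B/2,B]$, then
$$\Delta=\frac{\sqrt{f(1-f)}\,(\zeta-1)}{1+f(\zeta-1)},\qquad\frac{\mathrm d\Delta}{\mathrm d\zeta}=\frac{\sqrt{f(1-f)}}{(1+f(\zeta-1))^2}\ge\frac1{8\sqrt B}.$$
With $\gamma=17\epsilon/\sqrt B$, moving $\zeta$ from $B$ to $B(1-\gamma)$ changes $\Delta$ by more than $2\epsilon$. Start from $z_k=v_k=1$ for $k\le s$. Changing these $z_k$ to $1/(1-\gamma)$ gives $\mathrm{Bh}\lesssim s\lambda'\gamma^2$. Changing the $v_k$ to $1-\gamma$ instead gives $\mathrm{Bh}\lesssim s\mu'(B/A)\gamma^2$. By Lemma C.3,
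$$\lambda'\gtrsim\frac{B^2}{\epsilon^2\kappa},\qquad\mu'\gtrsim\frac{AB}{\epsilon^2\kappa}.$$
For small $\epsilon_0$ both bounds exceed $1/\kappa$. Hence $\lambda'=\lambda$ and $\mu'=\mu$.

**Step 3: the third term of $\mu^*$.** If $s=1$, then $\sqrt\kappa\le K\le2B$, and this term is dominated by the second. Otherwise take (5) with $z_k=1$ and $v_k=3/4$ for $k\le s$. Then $\gamma$-perturb $\lfloor s/2\rfloor$ pairs of the $v_k$, with $\gamma\le1/3$.

The mean ratio is unchanged, and the mean squared ratio grows by at least a constant times $fB^2\gamma^2\asymp B\gamma^2$. Since both penalties are at most $\sqrt B$, the penalty grows by at least a constant times $\sqrt B\gamma^2$. Take $\gamma^2$ to be a large constant times $\epsilon/\sqrt B$. Lemma C.3 and (4) give
$$L\lesssim s(\mu B/A)^2\gamma^4\lesssim K\mu^2\epsilon^2/A^2,$$
that is, $\mu\gtrsim A/(\epsilon\sqrt\kappa)$.

**Step 4: the third term of $\lambda^*$.** This term is at most $\ell$. By Step 2 we may therefore assume $\kappa\ge B^2/(\epsilon^2\ell)=e^{2\ell}/\ell\ge e^\ell$. Set
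$$D=\lceil\ell+\log(1+\Gamma)\rceil,\qquad d=\lceil12D/\ell\rceil\le13D/\ell.$$
Then $D\le4\log\kappa$, so $d^2\le\log^2\kappa\le\kappa$ once $\ell\ge52$. Take $\pi_0,\pi_1$ from Lemma C.4.

*The priors.* Under prior $i\in\{0,1\}$, the groups $k>s$ have $(z_k,w_k)=(1,2)$. Each favored group independently draws a fair bit $I$ and then $z_k\sim\pi_I$. If $I=i$, then $w_k$ is uniform on $\{B/2,B\}$, independently of $z_k$. Otherwise $w_k=3B/4$.

*Admissibility.* We always have $\langle w\rangle\le3$, $\max u\le B$ and $1\le\langle u\rangle\le3$. For favored groups, $\mathbb Ee^{z_k/d^2}\le1+4/d^2$. Hence $\sum_{k\le s}z_k\le4s+2d^2L$ except with probability $\delta^2$. On this event $\langle z\rangle\le5$.

*Separation.* The expectation of $\langle u\rangle$ is the same under both priors, while
$$\mathbb E_1\langle u^2\rangle-\mathbb E_0\langle u^2\rangle=\frac{fB^2}{32}\int z^{-2}\,\mathrm d(\pi_1-\pi_0)\gtrsim Be^{-\ell/4}.$$
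By Hoeffding's inequality, except with probability $4\delta^2$, both $\langle u\rangle$ and $\langle u^2\rangle/B$ are within $O(\sqrt{B/\kappa})$ of their means. Here $\sqrt{B/\kappa}\le\sqrt\ell\,e^{-\ell/2}$, which is negligible against $e^{-\ell/4}$ for large $\ell$.

Recall that $1+\Delta^2=\langle u^2\rangle/\langle u\rangle^2$, with $\langle u^2\rangle\le3B$. On these events, the values of $\Delta^2$ under prior $1$ therefore exceed those under prior $0$ by at least a constant times $Be^{-\ell/4}$. The values of $\Delta$ differ by at least a constant times $\sqrt Be^{-\ell/4}=(B\epsilon)^{1/4}$, hence by more than $3\epsilon$. As $5\delta^2\le\delta$, Lemma C.3 applies.

*Indistinguishability.* Let $G_i=\int\mathrm{Poi}(3\lambda z)\,\mathrm d\pi_i(z)$. Let $Q=\mathrm{Poi}(9\mu B/4)$, and let $Q'$ be the equal mixture of $\mathrm{Poi}(3\mu B/2)$ and $\mathrm{Poi}(3\mu B)$. Under prior $i$, the counts of a favored group have law $P_i=\frac12(G_i\otimes Q'+G_{1-i}\otimes Q)$. The difference factorizes:
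$$P_1-P_0=\tfrac12(G_1-G_0)\otimes(Q'-Q),\qquad\mathrm{TV}(P_0,P_1)=\mathrm{TV}(G_0,G_1)\,\mathrm{TV}(Q,Q').$$

View $x\mapsto\mathrm{Poi}(x)$ as a map into summable sequences. Differentiation acts as the shift minus the identity, so the $j$-th derivative has norm at most $2^j$. Taylor's theorem and the matching moments give
$$\mathrm{TV}(Q,Q')\lesssim\min\{1,\mu B\}^2,\qquad\mathrm{TV}(G_0,G_1)\le\frac{(6\lambda d^2)^{D+1}}{(D+1)!}.$$

Suppose $\lambda\le c'\ell^2/D$. Then $\lambda d^2\le169c'D$, so $\mathrm{TV}(G_0,G_1)\le e^{-3D}$ for a small universal $c'$. Since $B\Gamma\le e^D$, the full experiments satisfy
$$\mathrm{Bh}\le2s\,\mathrm{TV}(P_0,P_1)\lesssim KB\min\{1,\mu\}^2e^{-3D}=LB\Gamma e^{-3D}\le Le^{-2D}.$$
For large $\ell$ this contradicts Lemma C.3. Hence $\lambda\gtrsim\ell^2/D$. ∎

**Theorem C.6 (formal version of Theorem 3.3, necessity).** *If $a,b\le1/(15K)$, $\epsilon\le\epsilon_0$, and the relative utilities have an $(\epsilon,\delta)$-accurate estimator, then (3) holds with a positive universal constant.*

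*Proof.* The estimator also estimates $\Delta$, so $\lambda'=\lambda$ and $\mu'=\mu$ by Step 2 above. Let profile $0$ be (5) with $z_k=v_k=1$ for $k\le s$. Put $\gamma=17\epsilon/B$. For $1\le j\le s$, obtain profile $j$ by changing $z_j$ to $1/(1-\gamma)$.

In the scaling of Step 2,
$$\frac{\partial r_j}{\partial u_j}=\frac{\sum_{k\ne j}u_k}{K\langle u\rangle^2}\ge\frac18.$$
So $r_j$ is smaller in profile $j$ than in profile $0$ by more than $2\epsilon$. In the remaining profiles, $r_j$ is larger than in profile $0$.

Let $P_j$ be the law of the experiment under profile $j$, and $E_j$ the event that the estimate is $\epsilon$-accurate for that profile. The events $E_0,\dots,E_s$ are disjoint, and $P_j(E_j)\ge1-3\delta$. Hence $P_0(E_j)\le3\delta/s$ for some $j\ge1$. By data processing,
$$\mathrm{KL}(P_j\|P_0)\ge\frac12\log\frac s{3\delta}-\log2\gtrsim\log\frac K{B\delta}.$$
The inequality $\mathrm{KL}(\mathrm{Poi}(x')\|\mathrm{Poi}(x))\le(x'-x)^2/x$ bounds the left side by $O(\lambda\gamma^2)$. Changing $v_j$ to $1-\gamma$ instead gives the bound $O(\mu\gamma^2B/A)$. These two bounds yield (3). ∎

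## Appendix D Fairness Estimators and Their Guarantees

**Fairness penalty.** For $V\in\mathbb R^K$, let $\mathrm{tm}(V)$ be the mean of $V$ after setting its $\min\{K,\lceil3L\rceil\}$ entries of largest absolute value to zero. Ties are broken by index.

For an integer $D\ge\ell$, put $x_*=\ell^2/D$ and define
$$\phi(x)=\frac{4D+x_*-2x}{4D-x_*},\qquad P(x)=\frac{T_D(\phi(x))}{T_D(\phi(0))}=\sum_{i\ge0}c_ix^i,\qquad g(j)=\frac{1-(j+1)!\,c_{j+1}}{j+1}. \tag{6}$$
Below, $C_1$ is a large universal constant.

**Algorithm 1: Estimating the fairness penalty**

**Input:** the two traffics and $b,B,\epsilon,\delta$.

1. Take four disjoint batches of random rows with independent $\mathrm{Poi}(n/8)$ sizes. Likewise take four batches of default rows with $\mathrm{Poi}(m/8)$ sizes. Output $0$ if the rows run out. Let $N_k^{(i)},M_k^{(i)}$ count the positive rows of group $k$ in the $i$-th batches.
2. Set $\Gamma_0=\kappa\min\{1,\mu/8\}^2$ and $D=\lfloor(\log\Gamma_0)/14\rfloor$.
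3. **If $D\ge\ell$**, set $X^{(i)}=M^{(i)}g(N^{(i)})$ and compute
$$t=\mathrm{tm}(X^{(2)}),\qquad Z=(X^{(3)}-t)(X^{(4)}-t),\qquad\hat v=\mathrm{tm}(Z).$$
4. **If $D<\ell$**, proceed as follows.
   - If $\kappa<C_1B$, split every group into $J=\lceil C_1B/\kappa\rceil$ subgroups, assigning its rows independently and uniformly. Replace $K,\kappa$ by $JK,J\kappa$, and recount.
   - Set $X^{(i)}=M^{(i)}/(N^{(i)}+1)$, $\ H=2B\,\mathrm{tm}(X^{(1)})$ and $\bar X^{(i)}=\min\{X^{(i)},H\}$.
   - Set $t=\langle\bar X^{(2)}\rangle+\mathrm{tm}(X^{(2)}-\bar X^{(2)})$.
   - Set $Z=(X^{(3)}-t)(X^{(4)}-t)$ and $W=(\bar X^{(3)}-t)(\bar X^{(4)}-t)$.
   - Set $\hat v=\langle W\rangle+\mathrm{tm}(Z-W)$.

**Output:** $\hat\Delta=\sqrt{\max\{\hat v,0\}}/t$, or $0$ if $t\le0$.

**Theorem D.1 (formal version of Theorem 3.2, sufficiency).** *There are universal $C,C'$ with the following property. If $\mu\ge C\mu^*$ and $\lambda\ge C\lambda^*(\mu)$, then Algorithm 1, run with $\epsilon/C'$ and $\delta/C'$, is $(\epsilon,\delta)$-accurate for $\Delta_{\rm REO}$.*

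**Relative utilities.** Let $\hat P_k,\hat Q_k$ be the empirical versions of $p_k,q_k$ on the full datasets. The estimator of [6] is $\widehat{\Delta U_k}=\hat U_k/\langle\hat U\rangle-1$, where $\hat U=\hat Q/\hat P$. We set it to $0$ when it is undefined.

**Theorem D.2 (formal version of Theorem 3.3, sufficiency).** *If (3) holds with a large enough universal constant, this estimator is $(\epsilon,\delta)$-accurate.*

## Appendix E Deferred proofs

We use two standard inequalities for independent random variables.

**Bernstein's inequality** (from [2, Theorem 2.10]). If $\sum_k\mathbb E[V_k^2e^{|V_k|/h}]\le v$, then for every $L>0$, with probability at least $1-2e^{-L}$,
$$\Big|\sum_k(V_k-\mathbb EV_k)\Big|\le\sqrt{2vL}+hL. \tag{7}$$
When $|V_k|\le h$, one may take $v=e\sum_k\mathbb EV_k^2$.

**Sub-Gaussian sums** [14, Theorem 2.6.3 and Lemma 2.6.8]. If $\mathbb Ee^{V_k^2/h}=O(1)$ for all $k$ and $\theta$ is fixed, then with probability at least $1-2\delta$,
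$$|\langle\theta(V-\mathbb EV)\rangle|\lesssim\|\theta\|\sqrt{h/\kappa}. \tag{8}$$

**Lemma E.1.** *If the $V_k$ are independent and $\langle\mathbb EV^2\rangle\le v$, then $|\mathrm{tm}(V)-\langle\mathbb EV\rangle|\le9\sqrt{v/\kappa}$ with probability at least $1-3\delta$.*

*Proof.* We may assume $v>0$. Put $\tau=\sqrt{v\kappa}$, so that $Kv=L\tau^2$, and let $V_k'=V_k\mathbf 1\{|V_k|\le\tau\}$.

The number of entries with $|V_k|>\tau$ has mean at most $L$. It reaches $3L$ with probability at most $e^{(e-1)L-3L}\le\delta$. Otherwise all such entries are trimmed, and
$$\Big|K\,\mathrm{tm}(V)-\sum_kV_k'\Big|\le4L\tau.$$
Next, $\sum_k|\mathbb EV_k-\mathbb EV_k'|\le Kv/\tau=L\tau$. Finally, (7) gives $|\sum_k(V_k'-\mathbb EV_k')|\le4L\tau$ with probability at least $1-2\delta$. Add the three bounds and divide by $K$. ∎

**Lemma E.2.** *Let $g$ be as in (6), and let $N\sim\mathrm{Poi}(x)$ with $x\ge x_*$. Then*
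$$|x\,\mathbb Eg(N)-1|\le2e^{-\ell},\qquad x^2\,\mathbb Eg(N)^2\le2e^{4D}.$$

*Proof.* Since $c_0=1$, summing the Poisson series gives $x\,\mathbb Eg(N)=1-e^{-x}P(x)$. With $s=\ell/(2D)$ we have $\phi(0)=(1+s^2)/(1-s^2)$. Therefore
$$T_D(\phi(0))\ge\frac12\Big(\frac{1+s}{1-s}\Big)^D\ge\frac12e^\ell.$$
On $[x_*,4D]$ we have $|T_D(\phi(x))|\le1$. For $x>4D$, the bound $x_*\le D$ gives
$$|T_D(\phi(x))|\le(2|\phi(x)|)^D\le\Big(\frac{4x}{3D}\Big)^D\le e^x.$$
This proves the first claim.

All roots of $P$ are positive, so $\sum_i|c_i|D^i=P(-D)\le T_D(7/3)\le5^D$. As $i!\le D^i$ for $i\le D$, we obtain $|g(j)|\le6^D/(j+1)$. The second claim follows from $x^2\,\mathbb E(N+1)^{-2}\le2$ and $36\le e^4$. ∎

**Lemma E.3.** *Let $N\sim\mathrm{Poi}(x)$ and $M\sim\mathrm{Poi}(y)$ be independent, with $x\ge1$ and $y>0$. For $0<r\le H$, put*
$$X=r\,\frac My\,\frac x{N+1},\qquad\xi=\min\{X,H\}-r,\qquad\sigma^2=r^2\Big(\frac1x+\frac1y\Big).$$
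*Then $\mathbb EX=r(1-e^{-x})$. Moreover, for $h\ge128(H^2/x+Hr/y)$,*
$$\mathbb E\big[(X-r)^2e^{\xi^2/h}\big]\lesssim\sigma^2.$$

*Proof.* The mean follows by summing the Poisson series. Put $\alpha=(M-y)/y$, $\beta=(N+1-x)/x$ and $G=x/(N+1)$. Then $X(1+\beta)=r(1+\alpha)$ and $X-r=rG(\alpha-\beta)$.

If $X\le H$, then $\xi=r\alpha-X\beta$. If $X>H$, then $0\le\xi\le r\alpha-H\beta$. Since also $|\xi|\le H$,
$$|\xi|\le\min\{H,r|\alpha|\}+H\min\{1,|\beta|\}.$$
Let $\psi_M=\min\{(M-y)^2/y,\ |M-y|\}$, and define $\psi_N$ in the same way from $N$ and $x$. Using $r\le H$ and $x\ge1$,
$$\xi^2\le\frac{2Hr}y\psi_M+\frac{4H^2}x(\psi_N+1)\le\frac h{32}(\psi_M+\psi_N+1).$$
By independence, the expectation in the lemma is at most a constant times
$$r^2\,\mathbb E[\alpha^2e^{\psi_M/32}]\,\mathbb E[G^2e^{\psi_N/32}]+r^2\,\mathbb E[e^{\psi_M/32}]\,\mathbb E[G^2\beta^2e^{\psi_N/32}].$$

The Poisson bound $\mathbb P(|M-y|\ge z)\le2e^{-z^2/(2(y+z))}$ gives $\mathbb P(\psi_M\ge s)\le2e^{-s/4}$. Hence $\mathbb Ee^{\psi_M/8}\le3$, and the same holds for $\psi_N$. We also have $\mathbb E\beta^4\lesssim x^{-2}$. Moreover $\mathbb EG^8\le8!$, because $(N+1)\cdots(N+8)\le8!\,(N+1)^8$. By Hölder's inequality, the two expectations involving $N$ are $O(1)$ and $O(1/x)$ respectively.

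It remains to show $\mathbb E[\alpha^2e^{\psi_M/32}]\lesssim1/y$. For $y\ge1$, use the Cauchy–Schwarz inequality and $\mathbb E\alpha^4\le4/y^2$. For $y<1$, use
$$\mathbb E[(M-y)^2e^{|M-y|}]\le ey^2+\sum_{j\ge1}\frac{j^2e^jy^j}{j!}\lesssim y.\qquad∎$$

### Proof of Theorem D.1

By rescaling, it suffices to take $\epsilon$ below a small constant and show that Algorithm 1, run with $\epsilon,\delta$, has error $O(\epsilon)$ with probability $1-O(\delta)$. We apply (7), (8) and Lemma E.1 a bounded number of times, and we work on the event that all these applications succeed.

The hypotheses give $n,m\ge CL$. The rows therefore run out with probability at most $e^{-n/6}+e^{-m/6}\le2\delta$. Up to this probability, we may treat the counts as independent Poisson variables with means $x_k=np_k/8$ and $y_k=mq_k/8$. With $\lambda_0=\lambda/8$ and $\mu_0=\mu/8$, inequality (1) gives
$$x_k\ge\lambda_0,\qquad y_k\ge\mu_0,\qquad r_k/y_k\le A/\mu_0. \tag{9}$$

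Dividing every $X^{(i)}$ by $\langle y/x\rangle$ does not change the output, and we do so for the analysis. Write $\bar r=\mathbb EX^{(i)}$. Conditionally on the first two batches, $\langle\mathbb EZ\rangle=\|\bar r-t\|^2$. We will show that
$$|\bar r_k-r_k|\le\frac{2\epsilon r_k}B,\qquad|t-1|\lesssim\frac\epsilon{\sqrt B},\qquad\big|\hat v-\|\bar r-t\|^2\big|\lesssim\epsilon(\epsilon+\Delta). \tag{10}$$

These bounds imply the theorem. The first two, with $\|r\|\le\sqrt B$, give $\|\bar r-t\|=\Delta+O(\epsilon)$. So $\hat v=\Delta^2+O(\epsilon(\epsilon+\Delta))$. Treating $\Delta\le\epsilon$ and $\Delta>\epsilon$ separately, we get $\sqrt{\max\{\hat v,0\}}=\Delta+O(\epsilon)$. Division by $t$ adds an error $O(\epsilon)$, because $\Delta\le\sqrt B$.

**Case 1: $D\ge\ell$.** Since $\Gamma\le64\Gamma_0$, we have $\ell+\log(1+\Gamma)\lesssim D$. Thus $\lambda_0\ge\ell^2/D=x_*$ for large $C$. The normalized variables are $X_k=r_k(M_k/y_k)\,x_kg(N_k)$. Lemma E.2 gives the first bound in (10), and
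$$\mathbb EX_k^2\le v_*:=\frac{4B^2e^{4D}}{\min\{1,\mu_0\}}.$$
As $\sqrt{\Gamma_0}\ge e^{7D}$,
$$\frac{v_*}{\sqrt\kappa}=\frac{4B^2e^{4D}}{\sqrt{\Gamma_0}}\le4B^2e^{-3\ell}=\frac{4\epsilon^3}B.$$
Because $v_*\ge1$, Lemma E.1 gives $|t-1|\lesssim\epsilon/B$. Given such a $t$, we have $\mathbb EZ_k^2\lesssim v_*^2$. A second application of Lemma E.1 gives the last bound in (10).

**Case 2: $D<\ell$.** Now $\log(1+\Gamma)\lesssim\ell$. For large $C$, the hypotheses give
$$\lambda_0\ge\ell+\frac1{\epsilon^2\sqrt\kappa}+\frac{B^2}{\epsilon^2\kappa},\qquad\mu_0\ge\frac1{\epsilon^2\sqrt\kappa}+\frac{AB}{\epsilon^2\kappa}+\frac A{\epsilon\sqrt\kappa}. \tag{11}$$

*Splitting.* Suppose the groups are split. The new counts are independent Poisson variables with means divided by $J$. Each $r_k$ is repeated $J$ times, so $\Delta$ is unchanged. After dividing $\lambda_0$ and $\mu_0$ by $J$, (9) holds with the same $A$.

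The new $\kappa$ lies in $[C_1B,2C_1B]$, and the products $\lambda_0\kappa$ and $\mu_0\kappa$ are unchanged. The new values therefore satisfy
$$\lambda_0\ge\frac{CB}{16C_1\epsilon^2},\qquad\mu_0\ge\frac{CA}{16C_1\epsilon^2}.$$
For $C\ge48C_1$, these imply (11) with the new $\kappa$. So, whether or not the groups are split, we may assume (9), (11) and $\kappa\ge C_1B$.

*Variances.* Since $x_k\ge\ell$, Lemma E.3 gives the first bound in (10). Put $\sigma_k^2=r_k^2(1/x_k+1/y_k)$ and
$$\omega=\frac1{\lambda_0}+\frac1{\mu_0},\qquad\rho=\frac B{\lambda_0}+\frac A{\mu_0}.$$
By (9), $\sigma_k^2\le\min\{r_k^2\omega,\ r_k\rho\}$. By (11),
$$\omega\le2\epsilon^2\sqrt\kappa,\qquad B\rho\le2\epsilon^2\kappa,\qquad\rho\le2\epsilon\sqrt\kappa.$$
The last inequality uses $\lambda_0\ge1+B^2/(\epsilon^2\kappa)\ge B/(\epsilon\sqrt\kappa)$. If $r_k\le2$, then $\sigma_k^4\le16\omega^2$. If $r_k>2$, then $\sigma_k^4\le4\rho^2(r_k-1)^2$. Consequently
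$$\max_k\sigma_k^2\lesssim\epsilon^2\kappa,\qquad\langle\sigma^2\rangle\lesssim\frac{\epsilon^2\kappa}B,\qquad\langle\sigma^4\rangle\lesssim\kappa\epsilon^2(\epsilon+\Delta)^2. \tag{12}$$

*The clipping level.* By Lemma E.3, $\langle\mathbb EX^2\rangle\lesssim B+\langle\sigma^2\rangle$. Lemma E.1 gives
$$|\mathrm{tm}(X^{(1)})-1|\lesssim\epsilon+C_1^{-1/2}.$$
For large $C_1$ and small $\epsilon$, this yields $H\in[B,3B]$. Condition on such an $H$. Then $H^2/x_k+Hr_k/y_k\le9B\rho$, so Lemma E.3 applies to all groups with a common $h\asymp\epsilon^2\kappa$.

For $i=2,3,4$, let $\xi^{(i)}=\bar X^{(i)}-r$. Both $|\xi_k|$ and $X_k-\bar X_k$ are at most $|X_k-r_k|$. Hence
$$\mathbb E[\xi_k^2e^{\xi_k^2/h}]\lesssim\sigma_k^2,\qquad\mathbb E(X_k-\bar X_k)^2\lesssim\sigma_k^2,\qquad\mathbb Ee^{\xi_k^2/h}=O(1). \tag{13}$$
The last bound follows from the first, from (12) and from $e^z\le1+ze^z$.

*The mean.* Apply (7) to $\xi^{(2)}$ with scale $\sqrt h$, using $|\xi|/\sqrt h\le1+\xi^2/h$. Apply Lemma E.1 to $X^{(2)}-\bar X^{(2)}$. Together they give
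$$|t-\langle\bar r\rangle|\lesssim\sqrt{\frac{\langle\sigma^2\rangle}\kappa}+\frac{\sqrt h}\kappa\lesssim\frac\epsilon{\sqrt B}+\frac\epsilon{\sqrt\kappa}.$$
Since $\kappa\ge B$, this proves the second bound in (10).

*The variance.* Condition also on $t$, and put $\theta=r-t$. Then $\|\theta\|\lesssim\epsilon+\Delta$ and
$$W=\theta^2+\theta\xi^{(3)}+\theta\xi^{(4)}+\xi^{(3)}\xi^{(4)}.$$
By (8) and (13), the mean of each linear term deviates from its expectation by $O(\epsilon\|\theta\|)$. For $V_k=\xi_k^{(3)}\xi_k^{(4)}$, we have $2|V_k|\le(\xi_k^{(3)})^2+(\xi_k^{(4)})^2$. Independence and (13) then give $\mathbb E[V_k^2e^{|V_k|/h}]\lesssim\sigma_k^4$. By (7) and (12),
$$|\langle W\rangle-\langle\mathbb EW\rangle|\lesssim\epsilon\|\theta\|+\sqrt{\frac{\langle\sigma^4\rangle}\kappa}+\frac h\kappa\lesssim\epsilon(\epsilon+\Delta).$$

The same expansion holds for $Z$, with $X-r$ in place of $\xi$. So both $Z_k-\theta_k^2$ and $W_k-\theta_k^2$ have second moment $O(\theta_k^2\sigma_k^2+\sigma_k^4)$. By (12),
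$$\langle\mathbb E(Z-W)^2\rangle\lesssim\kappa\epsilon^2(\epsilon+\Delta)^2.$$
Lemma E.1 now gives $\mathrm{tm}(Z-W)=\langle\mathbb EZ\rangle-\langle\mathbb EW\rangle+O(\epsilon(\epsilon+\Delta))$. Adding $\langle W\rangle$ proves the last bound in (10). ∎

### Proof of Theorem D.2

By rescaling, it again suffices to prove error $O(\epsilon)$ with probability $1-O(\delta)$ for small $\epsilon$. Put $L'=\log(K/(B\delta))\ge L$, so that $\lambda\ge B^2L'/\epsilon^2$ and $\mu\ge ABL'/\epsilon^2$. Define
$$\alpha=\hat Q/q-1,\qquad\beta=\hat P/p-1,\qquad\tilde r=r(1+\alpha),\qquad X=\frac{\tilde r}{1+\beta}.$$
The estimate of $r$ is $X/\langle X\rangle$.

*Individual groups.* Let $w_k=\max\{1,r_k\}$ and $L_k=L'+\log(B/w_k)$. Then $\langle w\rangle\le2$, $L_k\le L'B/w_k$ and $\sum_ke^{-L_k}\le2\delta$. Apply (7) at level $L_k$ to the two binomial counts of group $k$, and use (1). With probability $1-O(\delta)$, for all $k$,
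$$|\beta_k|\lesssim\sqrt{\frac{L_k}\lambda}+\frac{L_k}\lambda\lesssim\frac\epsilon{w_k},\qquad r_k|\alpha_k|\lesssim\sqrt{\frac{r_kAL_k}\mu}+\frac{AL_k}\mu\lesssim\epsilon.$$
For small $\epsilon$, this gives $|\beta_k|\le1/2$ and $\tilde r_k\le2w_k$. Hence $|X_k-\tilde r_k|\le4w_k|\beta_k|$ and $|X_k-r_k|\lesssim\epsilon$.

*The normalization.* The quantity $\langle\tilde r\rangle$ is an average of $m$ independent variables with mean $1$. By (1), they take values in $[0,A/(Kb)]$. So (7) gives, with probability at least $1-2\delta$,
$$|\langle\tilde r\rangle-1|\lesssim\sqrt{\frac{AL}{K\mu}}+\frac{AL}{K\mu}\lesssim\frac\epsilon B.$$
Integrating the tail bound (7) gives $(\mathbb E|\beta_k|^L)^{1/L}\lesssim\sqrt{L/\lambda}+L/\lambda\lesssim\epsilon/B$. By the inequalities of Minkowski and Markov, $\langle w|\beta|\rangle\lesssim\epsilon/B$ with probability at least $1-\delta$. Therefore $|\langle X\rangle-1|\lesssim\epsilon/B$.

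On these events, for every $k$,
$$\Big|\frac{X_k}{\langle X\rangle}-r_k\Big|\lesssim|X_k-r_k|+B\,|\langle X\rangle-1|\lesssim\epsilon.\qquad∎$$
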